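# The Price of Growing a Matrix Sketch: Tight Limits for Dyadic Block Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyadic Block Sketching (Wen et al., 2026) keeps the covariance error of a sketched linear bandit below a fixed tolerance $\epsilon$. It freezes a sequence of ever larger sketches and adds their errors. We show that this addition is unavoidable: for every deterministic or zero-error randomized sketch, the losses incurred at different memory sizes can be aligned in one direction. This determines the optimal error under every nondecreasing memory budget, up to constant factors in memory and error and an additive constant.

Two consequences follow. First, not knowing the horizon costs as many bits as dividing $\epsilon$ by $\log d$, where $d$ is the dimension. Second, let $r$ be the size that Frequent Directions would be given with hindsight. A sketch can keep $\ell_k$ rows whenever $r\le2^k$ if and only if, up to constants, the Kraft inequality $\sum_k2^k/\ell_k\le1$ holds. The exponential size bound of Dyadic Block Sketching can therefore be reduced to $O(r\log d)$, and the factor $\log d$ is optimal. The lower bounds apply even to constant-factor approximation of the UCB exploration bonus.

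## 1 Introduction

Optimistic linear bandit algorithms such as OFUL (Abbasi-Yadkori et al., 2011) maintain the $d\times d$ covariance matrix of the arms they have played. Kuzborskij et al. (2019) replace it by a Frequent Directions (FD) sketch (Liberty, 2013) with a fixed number of rows. Their regret bound degrades with the covariance error, which depends on a spectrum that is unknown when the size is chosen.

Wen et al. (2026) fix the error and let the size grow. Their method cuts the stream into blocks, doubles the sketch size from block to block, and bounds the total error by $2\epsilon$ through the triangle inequality. With initial size $l_0$, it keeps
$$O\big(\min\{\operatorname{rank}X,\ l_0\,2^{\|X\|_F^2/(\epsilon l_0)}\}\big)$$
rows on a stream $X$. They ask whether FD's spectral tail bound gives a better allocation, and what complexity is unavoidable without prior knowledge.

**Motivation.** Freezing blocks looks wasteful. A better algorithm might merge old blocks, or arrange for their errors to point in different directions. The fixed-size lower bound of Ghashami et al. (2016) does not exclude this. Applied at each time separately, it forces at most the *largest* block error, whereas the algorithm pays the *sum*. We ask: *must a growing sketch pay for every size it passes through?*

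**Contributions.** We show that it must.

- **Errors add across scales.** Theorem 1 proves this in bits, with no restriction on what the sketch stores or computes. Consequently, frozen dyadic blocks are optimal for every memory budget (Theorem 2).
- **The cost of an unknown horizon.** Memory grows by a factor $\Theta(\log d)$ when $\epsilon\ge\log^2d$, and by a factor $\Theta(\log\log d)$ when $\epsilon$ is constant (Corollary 1).
- **All feasible allocations.** A Kraft inequality characterizes the achievable tail-adaptive size schedules (Theorem 3).

This answers the first question of Wen et al. It answers the second for the data structure that supplies the confidence widths (Corollary 2).

**Organization.** Section 2 defines the model. Section 3 gives the lower bound and its converse, and Section 4 applies them to sketched bandits. Related work and proofs are in the appendices.

## 2 Preliminaries

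**Notations.** Logarithms and entropies are in base 2. The stream has rows $x_1,\dots,x_T\in\mathbb R^d$ with $\|x_t\|\le1$. Its first $t$ rows form $X_t$, and $A_t=X_t^\top X_t$. Matrix norms are spectral unless marked. Throughout, $d$ exceeds a sufficiently large absolute constant. We have not optimized constants, and they are large.

### 2.1 Frequent Directions

To *shrink* a positive semidefinite matrix at size $\ell$, subtract its $\ell$-th largest eigenvalue $\sigma$ from every eigenvalue and truncate at zero. We take $\sigma=0$ if $\ell>d$. The result has rank below $\ell$. The removed matrix is positive semidefinite, with norm at most $\sigma$ and trace at least $\ell\sigma$.

FD shrinks repeatedly. Its error is at most $\min_{j<\ell}\|X-X_{[j]}\|_F^2/(\ell-j)$, where $X_{[j]}$ is the best rank-$j$ approximation of $X$ (Ghashami et al., 2016). The least size at which this bound certifies error $\epsilon$ is within one of
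$$r_t:=1+\min_j\Big(j+\frac{\|X_t-(X_t)_{[j]}\|_F^2}{\epsilon}\Big)=1+\sum_{i=1}^d\min\Big\{1,\frac{\lambda_i(A_t)}\epsilon\Big\}.$$
We call $r_t$ the *hindsight size*. It is nondecreasing and at most $1+\min\{d,t/\epsilon\}$.

### 2.2 Growing Sketches

The state of a *sketch* is a string from a prefix-free code. The next state is an arbitrary function of the current state, the new row, the time and a random seed. The output $\hat A_t$ is a function of the state, the time and the seed. The clock, the seed and all computation are free.

The sketch *obeys the budget* $(S_t)$ if, on every stream, its state at time $t$ has expected length at most $S_t$. It has *error $\epsilon$* if $\|A_t-\hat A_t\|\le\epsilon$ for every stream, every seed and every $t\le T$. This covers deterministic and Las Vegas sketches.

Our lower bound needs less than small error. Call a sketch *$(K,\zeta)$-faithful* if, for every seed, any two streams with the same state at time $T$ satisfy
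$$A_T'\preceq KA_T+\zeta I.$$
A sketch with error $\epsilon$ is $(1,2\epsilon)$-faithful.

## 3 The Optimal Error under a Growing Memory Budget

### 3.1 High-Level Ideas

Feed the sketch a random stream divided into epochs, and then draw an independent Gaussian direction $u$. We rewrite each epoch so that it has large mass along $u$ but the same entry and exit states. The sketch cannot notice the rewritings, however much memory it receives later. Since they all use the same $u$, their masses add.

In a short epoch we move one row towards $u$. In a long epoch the rows are majorities of labels that change at many time scales. The state cannot remember the labels at all scales, and each forgotten scale lets us steer the rows a little further. This recovers the word length in the bound. Without it, the factor $\log d$ that we seek would be hidden by the gap between bits and words.

### 3.2 Analysis

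For positive integers $n$ and $m$, define
$$\varphi(n,m)=\begin{cases}2^{-4m/n},&n<m,\\[2pt] \min\big\{n,\ \frac nm\log\frac{2n}m\big\},&n\ge m.\end{cases}$$
This is the loss from passing $n$ rows through $md$ bits.

**Theorem 1 (Errors add).** There is an absolute constant $c>0$ with the following property. Let a $(K,\zeta)$-faithful sketch obey $(S_t)$. Let $I_1,\dots,I_p\subseteq\{1,\dots,T\}$ be disjoint intervals of lengths $n_a$, with $S_t\le m_ad$ on $I_a$. Then
$$c\sum_{a=1}^p\varphi(n_a,m_a)\ \le\ \zeta+\frac Kd\sum_{a=1}^pn_a .$$

Some correction like the last term is needed, because a sketch with room for the whole matrix stops losing information.

Now let $(S_t)$ be nondecreasing, with $S_1\ge d$. Its *dyadic blocks* are the nonempty intervals
$$I_k=\{t\le T:\ 2^{k-1}d<S_t\le2^kd\},\qquad n_k=|I_k|.$$
Put $C_0=2/c$, and call block $k$ *hard* if $\varphi(n_k,2^k)\ge C_0n_k/d$. Define
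$$\mathcal E(S)=\sum_{k\text{ hard}}\varphi(n_k,2^k).$$

**Theorem 2 (Frozen blocks are optimal for every budget).** Every sketch obeying $(S_t)$ has error at least $c\,\mathcal E(S)/4$. Conversely, there is a deterministic sketch with error $O(\mathcal E(S)+1)$ that uses $O(S_t)$ bits at every time $t$. It sketches each dyadic block separately, freezes it, and outputs the sum.

To state the cost of an unknown horizon, let $\beta(\rho)=\log(2\rho)/\rho$ for $\rho\ge1$, and $\beta(\rho)=\log(2/\rho)$ for $\rho<1$.

**Corollary 1 (Unknown horizon).** Let $\epsilon\ge1$. A sketch that is told the stream length $t$ can achieve error $\epsilon$ with $O(\beta(\epsilon)\,d\,(t+\epsilon))$ bits. The infimum of those $\kappa$ for which one sketch has error $\epsilon$ and uses at most $\kappa d(t+\epsilon)$ bits at *every* $t\le\epsilon d$ is
$$\Theta\big(\beta(\epsilon/\log d)\big).$$

## 4 Application to Linear Bandits

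### 4.1 Algorithm and Size Guarantee

A bandit sketch should stay small when the played arms have a light spectral tail. We therefore let its size depend on $r_t$. A *schedule* is a sequence of positive integers $\ell_1\le\dots\le\ell_J$, where $J\le\lceil\log(d+1)\rceil$. We consider streams with $r_T\le2^J$. For the largest $J$ this is no restriction.

> **Algorithm 1 (FD with scheduled shrinkage).** Start with an empty matrix $B$, phase $k=1$ and $\Delta=0$. For each row:
>
> 1. Append the row to $B$.
> 2. While $B$ has $2\ell_k$ rows, let $\sigma$ be the $\ell_k$-th eigenvalue of $B^\top B$, and do the following.
>    - If $\Delta+\sigma\le\epsilon2^k/\ell_k$, shrink $B^\top B$ at size $\ell_k$, store it using fewer than $\ell_k$ rows, and add $\sigma$ to $\Delta$.
>    - Otherwise, increase $k$ by one and set $\Delta=0$.
> 3. Output $B^\top B$.

**Theorem 3 (Kraft inequality for sketch sizes).** Let $T\ge d^2$ and $1\le\epsilon\le\lfloor T/(2d)\rfloor$.

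1. Suppose $\sum_k2^k/\ell_k\le1$. Then Algorithm 1, with entries of $O(\log T)$ bits, has error $2\epsilon$ and keeps fewer than $2\ell_k$ rows whenever $r_t\le2^k$.
2. Suppose a sketch has error $2\epsilon$ and uses at most $d\ell_kb$ expected bits whenever $r_t\le2^k$, where $b\ge\log T$ is an integer. Then
$$\sum_{k=1}^J\frac{2^k}{\ell_k}=O\Big(\frac b{\log T}\Big).$$

Measure memory in rows of $d$ words, each of $\Theta(\log T)$ bits. Theorem 3 then gives the following.

- **Without prior knowledge**, the best competitive ratio against $r_t$ is $\Theta(\log d)$. The schedule $\ell_k=J2^k$ attains it.
- **Among dimension-free bounds**, $O(r_t\log^2(2r_t))$ rows is achievable and $O(r_t\log(2r_t))$ rows is not. The reason is that $\sum1/k^2$ converges and $\sum1/k$ diverges.
- **With prior knowledge** that $r_T\le\overline r\le d$, and an allowance of $Q\max\{r_t,\underline r\}$ rows for some $1\le\underline r\le\overline r$, the best $Q$ is $\Theta(\log(2\overline r/\underline r))$.

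**Remark 1 (Use in DBSLinUCB).** In exact arithmetic, Algorithm 1 gives $0\preceq A_t-B^\top B\preceq\epsilon I$ for all $\epsilon>0$ and all $t$. The FD regret analysis of Wen et al. (their Theorems 2 and 3) uses only this property and the number of rows. Algorithm 1 can therefore replace their sketch. With $\ell_k=J2^k$, it takes $O(dr_t\log d)$ space and amortized update time.

For example, take $d$ orthonormal arms and $\epsilon=\sqrt d$. Their sketch with $l_0=1$ retains $\Theta(d)$ rows, while Algorithm 1 retains $O(\sqrt d\log d)$.

### 4.2 Extension to Exploration Bonuses

A UCB algorithm needs only the widths $\|x\|_{(A_t+\lambda I)^{-1}}$, and only up to a constant factor. The lower bounds survive this relaxation.

**Corollary 2.** Fix a constant $K\ge1$. Suppose that, in place of $\hat A_t$, a sketch outputs a function $h_t$ satisfying
$$x^\top(A_t+\lambda I)^{-1}x\ \le\ h_t(x)^2\ \le\ K\,x^\top(A_t+\lambda I)^{-1}x\qquad\text{for all }x.$$
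Then the lower bounds of Corollary 1 and Theorem 3 hold with $\epsilon=\lambda$ and constants depending on $K$.

Singleton decision sets force any sequence of arms, so the hard streams occur within the bandit protocol.

## 5 Conclusion

The architecture of Dyadic Block Sketching is optimal: no deterministic or zero-error sketch avoids adding its errors across memory scales. Its allocation rule can be improved from an exponential size bound to $O(r_t\log d)$ rows, and that competitive ratio is the best possible.

Our lower bounds concern sketches and bonus oracles that are always correct. They do not cover sketches that may fail with constant probability, or bandit algorithms that maintain neither object.

## A More Related Works

**Matrix sketching.** Ghashami et al. (2016) prove that the guarantee of size-$\ell$ FD requires $\Omega(d\ell)$ bits. Woodruff (2014) proves lower bounds for streaming low-rank approximation. These results bound peak memory and do not separate a growing sketch from one sized with hindsight. Algorithm 1 combines the growth idea of Wen et al. with the standard FD trace argument. The main work here is the converse.

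**Data structures of unknown size.** Pagh et al. (2013) show that approximate membership costs about $\log\log n$ extra bits per element when the set size is unknown. This is the closest conceptual precedent for Corollary 1. Eslami et al. (2026) give expandable frequency sketches and a space lower bound for them. Neither work treats spectral error.

**Techniques.** Wang (2024) proves that $k$ parallel deterministic approximate counters need $\Omega(k\log n)$ bits under a coordinatewise guarantee. We need an error along an independently chosen random direction, so that errors from different epochs can be added. Charging information to many time scales is an idea found in Braverman et al. (2020) and Braverman and Zamir (2025). We also use the coupling of Marton (1986) and the binary merging scheme of Bentley and Saxe (1980).

## B Omitted Proofs for Section 3

### B.1 Two Kinds of Epochs

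An *epoch* is an interval of rounds, with a finite set of permitted row strings and a random string $Y$ from that set. Different epochs use independent strings, which are also independent of the seed. Rounds outside all epochs receive zero rows.

Fix an epoch. Let $\Theta$ consist of the seed and the entry state, and let $e$ be the exit state. Then $Y$ is independent of $\Theta$. Define
$$\Phi(u)=\max\Big\{\sum_{x\in Y'}\langle u,x\rangle^2:\ Y'\text{ is permitted and leads from }\Theta\text{ to }e\Big\}.$$
The *gain* of the epoch is $\mathbb E\Phi(u)/d$, where $u\sim N(0,I_d)$ is independent of $(\Theta,Y)$. Because states are prefix-free, the state at time $t$ has entropy at most $S_t$.

**Lemma 1 (Short epochs).** An interval of $n$ rounds on which $S_t\le md$ supports an epoch of gain at least $2^{-4m/n}/900$.

*Proof.* Let $M=\lceil2^{2m/n+2}\rceil\le5\cdot4^{m/n}$. Use the rows $z_i/\sqrt d$, with all entries of $z_1,\dots,z_n$ independent and uniform on $\{1/M,\dots,M/M\}$. Since
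$$\sum_iH(z_i\mid\Theta,e)\ge nd\log M-md,$$
some $z=z_i$ satisfies $H(z\mid\Theta,e)\ge d(\log M-m/n)$.

Let $p_k$ be the largest conditional probability of a value of $z(k)$, given $\Theta$, $e$ and the earlier coordinates of $z$. By the chain rule and Fano's inequality,
$$H(z\mid\Theta,e)\le d+\log M\cdot\sum_k\mathbb E(1-p_k).$$
Hence $\sum_k\mathbb E(1-p_k)\ge d/2$.

Generate $z'$ one coordinate at a time. At coordinate $k$, draw two independent samples $a,a'$ from the conditional law of $z(k)$, given $\Theta$, $e$ and the coordinates already generated. Keep the larger if $u_k>0$, and the smaller otherwise.

The sign of $u_k$ is a fresh fair coin, so $(\Theta,e,z')$ has the law of $(\Theta,e,z)$. Thus $z'/\sqrt d$ almost surely occurs in a permitted string leading from $\Theta$ to $e$. Moreover,
$$\mathbb E[u_kz'(k)]=\tfrac12\,\mathbb E|u_k|\;\mathbb E|a-a'|\ge\frac{\mathbb E(1-p_k)}{\sqrt{2\pi}\,M}.$$
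So $\mathbb E\langle u,z'\rangle\ge d/(6M)$, and $\mathbb E\Phi(u)\ge(\mathbb E\langle u,z'\rangle)^2/d\ge d/(36M^2)$. ∎

**Lemma 2 (Long epochs).** Let $s$ and $L$ be positive integers, with $L$ odd. An interval of $s2^L$ rounds on which $S_t\le2^{-16}sdL$ supports an epoch of gain at least $2^L/64$.

*Proof.* Put $D=sd$ and $S=2^{-16}DL$. A *symbol* $y=(y^{(1)},\dots,y^{(s)})\in\{\pm1\}^D$ is fed to the sketch as the $s$ rows $y^{(i)}/\sqrt d$. All strings of $2^L$ symbols are permitted.

**Step 1: the input.** Take a complete binary tree of depth $L$. A node $w$ has depth $|w|$ and, if internal, children $w0$ and $w1$. Give every non-root node an independent uniform label $v_w\in\{\pm1\}^D$. The symbol $y_\tau$ at a leaf $\tau$ is the coordinatewise majority of the $L$ labels on its path. The string $Y$ lists the leaves from left to right.

For a node $w$, define:

- $P_w$, consisting of $\Theta$ and all labels up to and including $w$ in preorder;
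- $V_w$, the labels of the proper descendants of $w$;
- $e_w$, the state after the last leaf under $w$.

Then $P_w$ determines the state before the first leaf under $w$, and $(P_w,V_w)$ determines $e_w$. Sums over $w$ below range over internal nodes, so $\sum_w2^{-|w|}=L$.

**Step 2: exit states forget most labels.** Let $\iota_w=I(v_{w0};e_w\mid P_w)$. We claim that
$$\sum_w2^{-|w|}\iota_w\le2S.\tag{1}$$

Fix a leaf $\tau$. Let $w_1,w_2,\dots$ be the nodes where its path turns right, listed from the top. Let $\Lambda_a$ be the labels of the subtree rooted at $w_a0$, including its root. Let $\Gamma$ consist of $\Theta$ and all labels outside these subtrees.

Every symbol after $\tau$ is determined by $\Gamma$, so $e_{w_a}$ is a function of $(e_\tau,\Gamma)$. Also, $(\Gamma,\Lambda_{<a})$ contains $P_{w_a}$ and is independent of $v_{w_a0}$. Therefore
$$S\ge\sum_aI(e_\tau;\Lambda_a\mid\Gamma,\Lambda_{<a})\ge\sum_a\big(D-H(v_{w_a0}\mid e_{w_a},\Gamma,\Lambda_{<a})\big)\ge\sum_a\iota_{w_a}.$$
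The path to a uniform leaf turns right at $w$ with probability $2^{-|w|-1}$. Averaging over $\tau$ proves (1).

**Step 3: rewriting.** Any random $v\in\{\pm1\}^D$ can be coupled with a uniform $g\in\{\pm1\}^D$ so that
$$\mathbb E\|g-v\|^2\le4\sqrt{D(D-H(v))/2}.\tag{2}$$
This is Marton's coupling: couple successive coordinates maximally, then apply Pinsker's inequality, Cauchy–Schwarz and the chain rule.

Let $G_1,\dots,G_L\sim N(0,I_D)$ be independent of each other and of $(\Theta,Y)$, and put $g_j=\operatorname{sign}(G_j)$. For a possible value $(p,\bar e)$ of $(P_w,e_w)$, define the procedure $\mathrm{Rewrite}(w,p,\bar e)$ as follows. At a leaf, it outputs the symbol determined by $p$. At an internal node, it uses fresh auxiliary randomness to perform three steps.

1. Given $g_{|w|+1}$, draw $v$ using the coupling (2) for the law of $v_{w0}$ conditioned on $(P_w,e_w)=(p,\bar e)$.
2. Draw $V$ from the law of $V_w$ conditioned on $(P_w,e_w,v_{w0})=(p,\bar e,v)$.
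3. The pair $(p,V)$ determines values of $(P_{w0},e_{w0})$ and $(P_{w1},e_{w1})$. Call the procedure on the two children with these values, and concatenate the outputs.

By induction from the leaves, the output takes the sketch from the entry state determined by $p$ to $\bar e$. Indeed, the first child's exit state is the second child's entry state, and the second child's exit state is $\bar e$. In particular, $Y'=\mathrm{Rewrite}(\text{root},\Theta,e)$ leads from $\Theta$ to $e$.

By induction from the root, the arguments of the call at $w$ have the law of $(P_w,e_w)$ and are independent of $g_{|w|+1},\dots,g_L$. The pair $(p,V)$ in that call therefore has the law of $(P_w,V_w)$.

Let $\alpha_w=\mathbb E\|g_{|w|+1}-v\|^2$ in the call at $w$. By (2) and Jensen's inequality, $\alpha_w\le4\sqrt{D\iota_w/2}$. Then (1) and Cauchy–Schwarz give
$$\sum_w2^{-|w|}\alpha_w\le4\sqrt{DLS}=DL/64.\tag{3}$$

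**Step 4: a variance bound.** Let $f_w(p,\bar e)$ be the expected average of the symbols output by $\mathrm{Rewrite}(w,p,\bar e)$. The expectation is over $g_{|w|+1},\dots,g_L$ and the auxiliary randomness. In this step we work with the original labels and abbreviate $f_w=f_w(P_w,e_w)$.

Put $\mu_w=\mathbb E[y_\tau\mid P_w]$ for a leaf $\tau$ under $w$. It is the same for all such leaves and depends only on the labels on the path to $w$. At a leaf, $f_w=\mu_w$. At an internal node,
$$f_w=\mathbb E\big[\tfrac12(f_{w0}+f_{w1})\,\big|\,P_w,e_w\big].\tag{4}$$
Induction gives $\mathbb E[f_w\mid P_w]=\mu_w$.

Define $Q_w=\frac12(f_{w0}+f_{w1})-\mu_w$, which is a function of $(P_w,V_w)$. Let $q_w=\mathbb E\|Q_w\|^2$, with $q_w=0$ at leaves. By (4), $\mathbb E\|f_w-\mu_w\|^2\le q_w$. Now write
$$2Q_w=(\mu_{w0}-\mu_w)+(f_{w0}-\mu_{w0})+(\mu_{w1}-\mu_w)+(f_{w1}-\mu_{w1}).\tag{5}$$
Starting from $P_w$, reveal $v_{w0},V_{w0},v_{w1},V_{w1}$ in that order. The four terms in (5) are martingale differences for this filtration, so they are orthogonal.

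The quantity $\delta_{|w|}=\mathbb E\|\mu_{w0}-\mu_w\|^2$ depends only on the depth and is the same for the other child. Along a path, $\mu$ is a martingale from $0$ to a sign vector, so $\sum_j\delta_j=D$. By (5),
$$q_w\le\tfrac12\delta_{|w|}+\tfrac14(q_{w0}+q_{w1}).$$
Multiply by $2^{-|w|}$ and sum over $w$. The first term contributes $D/2$, and the second contributes at most half of the left side. Hence
$$\sum_w2^{-|w|}q_w\le D.\tag{6}$$

**Step 5: correlation with a Gaussian.** Let $Z_w$ be the average symbol output by the call at $w$, and let $Z=Z_{\rm root}$. Put $j=|w|+1$. The randomness used by deeper calls is independent of $(g_j,p,V)$, and $g_j$ is independent of $p$. Consequently,
$$\mathbb E\langle g_j,Z_w\rangle=\mathbb E\langle g_j,Q_w(p,V)\rangle\ge\mathbb E\langle v_{w0},Q_w\rangle-\sqrt{\alpha_wq_w}.$$

Only the first term of (5) correlates with $v_{w0}$. Let $\xi$ be a sum of $L$ independent signs, and let $\tau$ be a leaf under $w0$. Then
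$$\mathbb E\langle v_{w0},Q_w\rangle=\tfrac12\mathbb E\langle v_{w0},y_\tau\rangle=\frac{D\,\mathbb E|\xi|}{2L}\ge\frac D{2\sqrt{3L}}.$$
The last step follows from $\mathbb E\xi^2=L$, $\mathbb E\xi^4\le3L^2$ and Hölder's inequality.

For each $j$ we have $Z=\sum_{|w|=j-1}2^{-|w|}Z_w$. Summing over $j$, and applying Cauchy–Schwarz with (3) and (6), gives
$$\mathbb E\Big\langle\sum_jg_j,Z\Big\rangle\ge D\sqrt L\Big(\frac1{2\sqrt3}-\frac18\Big).$$
Let $U=L^{-1/2}\sum_jG_j$, so that $U\sim N(0,I_D)$. The procedure uses only the signs of the $G_j$. Thus
$$\mathbb E\langle U,Z\rangle\ge\sqrt{\frac2\pi}\Big(\frac1{2\sqrt3}-\frac18\Big)D\ge\frac D8.$$

Each of the $s$ parts $U^{(i)}$ is standard Gaussian in $\mathbb R^d$ and independent of $(\Theta,Y)$. Counting only the $i$-th row of each symbol of $Y'$, and using convexity, gives $\Phi(U^{(i)})\ge2^L\langle U^{(i)},Z^{(i)}\rangle^2/d$. Averaging over $i$ and applying Jensen's inequality,
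$$\mathbb E\Phi(u)\ge\frac{2^L}d\Big(\frac{\mathbb E\langle U,Z\rangle}s\Big)^2\ge\frac{2^Ld}{64}.\qquad∎$$

### B.2 Proof of Theorem 1

We first show that an interval of length $n$, on which $S_t\le md$, contains disjoint epochs of total gain at least $c\varphi(n,m)$.

If $n<2^{40}m$, Lemma 1 suffices. For $n<m$ this is immediate. For $m\le n<2^{40}m$, the gain is at least a constant and $\varphi$ is at most a constant.

Otherwise, let $L$ be the largest odd integer with $2^L\le2^{-16}n/m$, and let $s=\lceil2^{16}m/L\rceil$. Then
$$L\ge\tfrac12\log(2n/m),\qquad s2^L\le n,\qquad md\le2^{-16}sdL.$$
The interval contains at least $n/(2s2^L)$ epochs from Lemma 2. Their total gain is at least $n/(128s)=\Omega(\min\{n,nL/m\})$, as required.

Now place such epochs in every $I_a$, and let $X$ be the resulting random stream. Draw one independent $u\sim N(0,I_d)$. Form $X'$ by replacing each epoch with a string attaining its $\Phi(u)$. By induction over the epochs, $X$ and $X'$ give the same state at every epoch boundary and at time $T$.

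Faithfulness gives $u^\top A'_Tu\le Ku^\top A_Tu+\zeta\|u\|^2$. Since $u$ is independent of $X$, taking expectations yields
$$cd\sum_a\varphi(n_a,m_a)\le K\,\mathbb E\operatorname{tr}A_T+\zeta d\le K\sum_an_a+\zeta d.\qquad∎$$

### B.3 Sketching One Block

For $\ell$ a power of two, let $\mathcal P(\ell,F)$ be the set of positive semidefinite $d\times d$ matrices with rank at most $\ell$ and trace at most $F$.

**Lemma 3 (Rounding).** For every $\eta>0$ there is a map from $\mathcal P(\ell,F)$ to itself that moves each matrix by at most $\eta$ and never increases the trace. Its values can be stored in $O(d\ell\log(2+F/(\ell\eta)))$ bits.

*Proof.* Write a matrix in the set as $\sum_{j=0}^{\log\ell}W_jW_j^\top$, where the columns of $W_j$ are the scaled eigenvectors with indices in $(\ell/2^{j+1},\ell/2^j]$. The $i$-th eigenvalue is at most $F/i$, so $\|W_j\|^2\le b_j:=2^{j+1}F/\ell$.

By the volume bound, the spectral ball containing $W_j$ can be partitioned into at most
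$$\big(1+32\cdot4^jF/(\ell\eta)\big)^{d\ell/2^j}$$
sets of diameter at most $\eta2^{-j-2}/\sqrt{b_j}$. Within one such set, $W_jW_j^\top$ varies by at most $\eta2^{-j-1}$.

Together these sets partition $\mathcal P(\ell,F)$ into cells of diameter at most $\eta$. The logarithm of the number of cells is as claimed. Since $\mathcal P(\ell,F)$ is compact, we can map each cell to a point of least trace in its closure. ∎

**Lemma 4.** Let $\ell$ be a power of two and $0<\eta\le1$. There is a deterministic sketch for up to $n$ rows that uses $O\big(d\ell\log\frac{2+n/\ell}\eta\big)$ bits and has error at most $(1+3\eta)n/\ell$. If $\ell>\min\{d,n\}$, its error is at most $3\eta n/\ell$.

*Proof.* Keep a binary counter of matrices. Level $i\le\log\ell$ holds a member of $\mathcal P(2^i,2^i)$, rounded to precision $\eta4^i/\ell^2$. A new row enters level 0 as $xx^\top$, rounded. Two matrices at one level are added and rounded at the next level.

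A matrix reaching level $\log\ell$ is removed from the counter and added to a main matrix. The main matrix is then shrunk at size $\ell$ and rounded in $\mathcal P(\ell,n)$ to precision $\eta$. The output is the sum of all stored matrices.

By Lemma 3, the counter uses
$$\sum_iO\big(d2^i\log(2+\ell^2/(\eta4^i))\big)=O(d\ell\log(2/\eta))$$
bits. The main matrix uses $O(d\ell\log(2+n/(\ell\eta)))$ bits.

Level $i$ performs at most $n/2^i$ roundings, so the counter contributes error at most $2\eta n/\ell$. Rounding the main matrix contributes at most $\eta n/\ell$. Rounding never adds trace, so all shrinks together contribute at most $n/\ell$. They contribute nothing if $\ell>d$, and none occurs if $\ell>n$. ∎

### B.4 Proof of Theorem 2

For a sketch with error $\epsilon$, apply Theorem 1 to the hard blocks. This gives $c\,\mathcal E\le2\epsilon+\mathcal E/C_0$, so $\epsilon\ge c\,\mathcal E/4$.

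For the converse, we give $O(md)$ bits to a block with parameters $(n,m)=(n_k,2^k)$. The blocks started by time $t$ then use $O(S_t)$ bits in total. There are two cases.

**Case 1: $d\log(2+n/m)\le2C_0m$.** Use Lemma 4 with $d<\ell\le2d$ and $\eta=\min\{1,d^2/(mn)\}$. The memory is
$$O\big(d^2\log(2+n/m)+d^2\log(1+m/d)\big)=O(md),$$
and the error is at most $3d/m$. These blocks have $m\ge d/(2C_0)$, so their errors sum to $O(1)$.

**Case 2: $d\log(2+n/m)>2C_0m$.** We obtain error at most $4\varphi(n,m)$ in $O(md)$ bits as follows.

- If $n<m$, use Lemma 4 with $n<\ell\le2n$ and $\eta=2^{-4m/n}$.
- If $n\ge m$ and $m<\log(2n/m)$, output zero.
- Otherwise, use Lemma 4 with $\eta=1$ and $\ell$ the least power of two that is at least $m/\log(2n/m)$.

It remains to bound the Case 2 blocks that are not hard. If $n\ge m$, then $\log(2n/m)\ge\frac12\log(2+n/m)>C_0m/d$. As $d\ge C_0$, such a block is hard.

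A block that is not hard therefore has $n<m$, and the case condition gives $m<d/C_0$. Its error is less than $4C_0m/d$. These errors form a geometric series with sum $O(1)$. The triangle inequality completes the proof. ∎

### B.5 Proof of Corollary 1

**Upper bounds.** Lemma 4 sketches $n\ge\rho$ rows with error $\rho$ in $O(dn\beta(\rho))$ bits. For $\rho\ge1$, take $\eta=1$ and $4n/\rho\le\ell<8n/\rho$. For $\rho<1$, take $\eta=\rho/3$ and $n<\ell\le2n$. With $n=\lceil t+\epsilon\rceil$ and $\rho=\epsilon$, this proves the claim for a known length.

For an unknown length, put $J=\lceil\log(d+1)\rceil$. Use consecutive blocks of lengths $n_k=2^k\lceil\epsilon\rceil$ for $0\le k<J$, each with error $\epsilon/J$. The blocks started by time $t$ have total length $O(t+\epsilon)$, which gives the stated memory.

**Lower bound.** Consider the same blocks, restricted to $\frac12\log d\le k\le\log d-2$. They end by time $\epsilon d$. On block $k$ the budget is at most $m_kd$, where $m_k=\lceil2\kappa n_k\rceil$.

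Theorem 1 gives $c\sum_k\varphi(n_k,m_k)\le3\epsilon$. Hence some block has $\varphi(n,m)\le\rho$, where $\rho=C\epsilon/\log d$ for an absolute constant $C$.

Since $n\ge\epsilon\sqrt d>\rho$ and $\varphi(n,1)=n$, we have $m\ge2$. Thus $m\le4\kappa n$. Moreover, either $n<m$ and $2^{-4m/n}\le\rho$, or $n\ge m$ and $(n/m)\log(2n/m)\le\rho$. In both cases $m/n=\Omega(\beta(\rho))$. Therefore $\kappa=\Omega(\beta(\epsilon/\log d))$. ∎

## C Omitted Proofs for Section 4

### C.1 Proof of Theorem 3

**Part 1.** Round the entries of $B$ after each row, changing $B^\top B$ by at most $1/(2T)$ in nuclear norm. Round $\Delta$ down by at most $1/(2T)$. Since $\|B\|_F^2\le T+1$ and $T\ge d^2$, entries of $O(\log T)$ bits suffice.

Let $E$ be the accumulated rounding perturbation of $B^\top B$. Its nuclear norm is at most $1/2$. At all times, $B^\top B$ equals $A_t+E$ minus the matrices removed by shrinking. The error is therefore at most
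$$\sum_k\epsilon2^k/\ell_k+1\le2\epsilon.$$
Without rounding, the same identity gives $0\preceq A_t-B^\top B\preceq\epsilon I$.

It remains to show that phase $k$ cannot end while $r:=r_t\le2^k$. Note that $2^k\le\ell_k$ by the Kraft condition. Consider a test in phase $k$. Let $R$ be the sum of the matrices removed in this phase, including the proposed removal. Let $\Delta'$ be the sum of the corresponding values of $\sigma$. Then
$$0\preceq R\preceq A_t+E,\qquad\|R\|\le\Delta',\qquad\operatorname{tr}R\ge\ell_k\Delta'.$$

Suppose $A_t$ has $j$ eigenvalues above $\epsilon$, so $j\le r-1$. Its other eigenvalues sum to $\epsilon(r-1-j)$. Splitting $\operatorname{tr}R$ between the two corresponding subspaces gives
$$\ell_k\Delta'\le j\Delta'+\epsilon(r-1-j)+\|E\|_*\le j\Delta'+\epsilon(r-j).$$
Because $r\le\ell_k$, it follows that
$$\Delta+\sigma\le\Delta'\le\epsilon\,\frac{r-j}{\ell_k-j}\le\frac{\epsilon r}{\ell_k}\le\frac{\epsilon2^k}{\ell_k}.$$
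So the test succeeds and the phase continues.

**Part 2.** Put $N=\lfloor T/(2d)\rfloor$. Multiply each input row by $\sqrt{\epsilon/N}\le1$ before passing it to the sketch, and multiply the output by $N/\epsilon$. This gives a sketch with error $2N$ for the unscaled rows.

Take consecutive intervals of lengths $n_k=2^{k-1}N$ for $1\le k\le J$, and end the stream after the last one. Their total length is at most $2dN\le T$. On interval $k$, every scaled stream has $r_t\le1+t/N\le2^k$. The budget there is at most $m_kd$, where $m_k=\ell_kb$. Theorem 1 gives
$$c\sum_k\varphi(n_k,m_k)\le6N.$$

Let $a_k=n_k/m_k$. If $a_k\ge\sqrt N$, then $\varphi(n_k,m_k)\ge\frac12a_k\log N$, using $m_k\ge\log N$. The remaining indices contribute at most $J\sqrt N\log N=O(N)$ to $\sum_ka_k\log N$, since $N\ge\lfloor d/2\rfloor$. Therefore
$$\frac{N\log N}{2b}\sum_k\frac{2^k}{\ell_k}=\sum_ka_k\log N=O(N).$$
Finally, $\log N=\Omega(\log T)$ because $T\ge d^2$. ∎

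### C.2 Proof of Corollary 2

Two streams with the same seed and final state produce the same function $h_T$. Hence
$$(A_T+\lambda I)^{-1}\preceq K(A_T'+\lambda I)^{-1}.$$
Inverting gives $A_T'+\lambda I\preceq K(A_T+\lambda I)$, so the sketch is $(K,K\lambda)$-faithful.

The lower bounds in B.5 and C.1 use the sketch's guarantee only through Theorem 1. The right side of that theorem is now at most $2K\lambda$ in B.5 and, after rescaling, at most $3KN$ in C.1. Both proofs go through with constants depending on $K$. ∎
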